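# Loss functions and sampling laws for the stable manifolds of the Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback can be learned by fitting a function of the state to trajectories on the stable manifold of a Hamilton-Jacobi-Bellman (HJB) equation. We ask which loss functions still give a stabilizing feedback when this manifold is not a graph. We consider analytic or fully actuated control-affine systems with positive definite cost and stabilizable linearization. The number of samples is infinite, and the local optimal feedback is used near the equilibrium.

Among the mean errors with exponent $1\le\nu<\infty$ and the analytic densities of the sampling time, almost every sampled state has a stabilized Filippov trajectory, for every such system, if and only if $\nu=2$ and the density strictly increases toward the equilibrium. Every other choice traps an open set of states of some planar system. If the stabilizing choice is further weighted by $e^{-\beta S}$, where $S$ is the cost of the sample, then the closed-loop cost $J$ satisfies $\int e^{\beta(J-S)}d\mathbb P\le1$ for an explicit measure $\mathbb P$. We also show that near a Whitney cusp over which the other sheets are regular, $\nu=1$ selects exactly the middle sheet. Finally, we prove that the global stable manifold of the Reaction Wheel Pendulum is not a graph.

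## 1. Introduction

The optimal trajectories of an infinite-horizon regulator lift to the stable manifold of the characteristic Hamiltonian system of the HJB equation. Near the equilibrium this manifold is the graph of the gradient of the value function, so it determines the optimal feedback ([11, 19, 16]).

Chen [2] turned this fact into a learning algorithm. Trajectories are continued backward from a small sphere, points $(x,p)$ are sampled along them, and a neural network (NN) is fitted to these points. The main term of the loss is a mean error whose exponent $\nu$ is left free. The experiments in [2] take $\nu=1$ and sample the backward time uniformly. Stability is proved there under the assumption that the manifold is a graph, and in that case the minimizer depends on neither choice. The method is extended to unknown dynamics in [3].

Away from the equilibrium, however, several sheets may lie over one state, and the value function may be nonsmooth. See e.g. [12, 4, 7]. Backward integration samples all the sheets, so the loss function and the sampling law decide how they are combined.

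In this paper we determine which of these choices are safe, for the class of problems described in Section 2. There are three main results.

Firstly, among the exponents $1\le\nu<\infty$ and the analytic time densities, stabilization of almost all sampled states holds for every problem exactly when $\nu=2$ and the density strictly decreases in backward time (Theorem 3.1). In particular, $\nu=1$ can fail for each density, and uniform sampling can fail for each exponent, including $2$.

Secondly, cost weights preserve this stabilization property. They give a bound on an exponential moment of the excess cost, with constant $1$ in every dimension (Theorem 3.2). For smooth NNs trained with noisy inputs, the same bound holds up to an error controlled by the noise level, the excess loss and the $C^2$ norm.

Thirdly, near a cusp over which the other sheets are regular, $\nu=1$ selects the middle sheet exactly and $\nu=2$ selects it to leading order (Theorem 4.1). If the cusp carries a continuous value function, this is the most expensive of the three sheets. It solves the HJB equation, so a residual test does not detect it.

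The sufficiency part builds on known ideas. Densities as certificates of almost global stability are due to Rantzer [15]. Elamvazhuthi [6] shows that least-squares regression on trajectories, including Pontryagin extremals, gives a time-dependent feedback with the same marginals. Lee et al. [10] prove that time-independent flow matching transports its initial law to a target on a regular manifold of codimension at least two. It is remarked in [20] that an absolute-error penalty loses the preservation of marginals.

These works do not characterize the stabilizing losses. Moreover, conservation of mass is not enough for our purpose: with uniform sampling, least squares can produce an open set of periodic orbits. Exponential weights come from reward-weighted regression [13], whose convergence under iteration is studied in [18]. Our bound concerns a single regression, and its form is that of Jarzynski's identity [9]. The cusp result uses the magnification relation of gravitational lensing [17]. To our knowledge, the three theorems are new.

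Section 2 fixes the setting, and Sections 3 and 4 contain the main results. Section 5 describes the resulting algorithm, and Section 6 treats the pendulum of [2]. The two longer proofs are in the appendices.

## 2. The stable manifolds and the loss functions

Consider
$$\dot x=f(x)+g(x)u,\quad x\in\mathbb R^n,\ n\ge2,\qquad L(x,u)=q(x)+\tfrac12u^TWu,\quad W>0 .$$
Set $R=gW^{-1}g^T$ and
$$H(x,p)=p^Tf-\tfrac12p^TRp+q,\qquad \ell(x,p)=q+\tfrac12p^TRp .$$
A costate $p$ gives the control $u=-W^{-1}g^Tp$, the velocity $f-Rp$ and the running cost $\ell$. We assume:

- $(C_1)$ $f,g,q$ are $C^\infty$, $f(0)=0$, $q(0)=0$, $D^2q(0)>0$, and $q>0$ elsewhere.
- $(C_2)$ The pair $(Df(0),g(0))$ is stabilizable.
- $(C_3)$ Either $f,g,q$ are real analytic, or $R(x)>0$ for all $x$.

Let $V(x)$ be the infimum of $\int_0^\infty L\,dt$ over the trajectories from $x$ that tend to $0$. By [11, 19], the equation $H(x,\nabla V_0)=0$ has a smooth local solution $V_0=\frac12x^TPx+O(|x|^3)$ with $P>0$, and the graph of $\nabla V_0$ is the local stable manifold of $\dot x=H_p$, $\dot p=-H_x$. Near $0$ we have $V=V_0$. Indeed, $\dot V_0\ge-L$ along every trajectory, and a trajectory leaving a small sublevel set pays at least that level to return to $0$.

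Fix $\Sigma=\{x^TPx=r^2\}$ and $B=\{x^TPx\le r_1^2\}$, with $0<r<r_1$. We require that $V$ be a smooth solution of the HJB equation near $B$, and that $x^TPx$ have negative derivative on $B\setminus\{0\}$ along $f-R\nabla V$. Both hold for small $r_1$.

For $\xi\in\Sigma$, let $(X,\Pi)(\xi,t)$ be the point reached from $(\xi,\nabla V(\xi))$ by the Hamiltonian flow in *backward* time $t$. If these points exist on $M=\Sigma\times[0,T]$, we call the problem *admissible*. The cost of a sample is
$$S(\xi,t)=V(\xi)+\int_0^t\ell(X,\Pi)(\xi,t')\,dt' .$$
The map $(X,\Pi)$ is a Lagrangian immersion into $\{H=0\}$, and
$$\partial_tX=-(f-R\Pi),\qquad \partial_tS=\ell(X,\Pi),\qquad dS=\Pi^TdX. \tag{2.1}$$
The set of sampled states is $D=X(M)$. We do not assume that $X$ is injective.

Let $d\lambda=d\xi\,dt$, where $d\xi$ is normalized surface measure. Since $X$ is Lipschitz, Lebesgue measure satisfies
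$$|X(A)|\le C_0\lambda(A)\quad\text{for measurable }A\subset M. \tag{2.2}$$

Let $w$ be smooth on $[0,T]$ and positive on $[0,T)$, with $w(0)=1$. Up to a factor, it is the density of the sampling time. For $\beta\ge0$ put $c=w(t)e^{-\beta S}$. Let $K$ be the probability density proportional to $e^{-1/(1-|y|^2)}$ on the unit ball. The loss is
$$\mathcal L_{\nu,h}(\phi)=\int_M\int|\phi(X+hy)-\Pi|^\nu K(y)\,dy\;c\,d\lambda . \tag{2.3}$$
Here $h\ge0$ is the size of a noise added to the inputs. For $h=\beta=0$, this is the mean-error term of [2] with infinitely many samples.

Put $D_0=D$, and $D_h=\{\operatorname{dist}(\cdot,D)<h\}$ for $h>0$. Let $p_{\nu,h}$ be any Borel minimizer of (2.3) on $D_h$. It is obtained by minimizing separately at each state.

For a bounded Borel map $\phi$ on $D_h$, a closed-loop trajectory is a Filippov solution in $D_h$:
$$\dot x=f(x)-R(x)\pi(t),\qquad \pi(t)\in\bigcap_{\delta>0}\bigcap_{|N|=0}\overline{\operatorname{co}}\;\phi\big(\{y\in D_h\setminus N:|y-x(t)|<\delta\}\big). \tag{2.4}$$
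If $\phi$ is $C^1$, this is the unique classical solution of $\dot x=f-R\phi$. At the first time $\tau$ with $x(\tau)\in B$ we switch to $\nabla V$, and the state then tends to $0$ exponentially.

Let $J^\phi(x_0)$ be the infimum of $\int_0^\tau\ell(x,\pi)\,dt+V(x(\tau))$ over the trajectories from $x_0$ that reach $B$. We say that $x_0$ is *stabilized* if $J^\phi(x_0)<\infty$.

Below, $K_h=h^{-n}K(\cdot/h)$, and a subscript $h$ on a density means convolution with $K_h$.

**Proposition 2.1.** *For an admissible problem and $\chi\in C^1(M)$, the image of $\chi\lambda$ under $X$ has a density $[\chi]\in L^1(\mathbb R^n)$. There is $\alpha\in(0,1)$ such that, for every smooth vector field $F$ and $0<h\le1$,*
$$\|[\chi]_h-[\chi]\|_1+\big\|\operatorname{div}\big(F[\chi]_h-(F[\chi])_h\big)\big\|_1\le C_{\chi,F}\,h^\alpha . \tag{2.5}$$

*Proof.* Let $d=\det DX$. We first show that $t\mapsto d(\xi,t)$ vanishes only to finite order. In the analytic case it is analytic, and it is nonzero at $t=0$ by transversality.

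Suppose instead that $R>0$, and let $E=\ker DX$ at $(\xi,t_0)$. Since the immersion is Lagrangian, $D\Pi$ maps $E$ isomorphically onto $(\operatorname{im}DX)^\perp$. On $E$ we have $\partial_tDX=R\,D\Pi$, and $R(\operatorname{im}DX)^\perp$ is a complement of $\operatorname{im}DX$. Hence the order of vanishing is $\dim E$.

If $|\partial_t^jd|$ is bounded below on an interval, then $\{|d|\le\epsilon\}$ has length $O(\epsilon^{1/j})$ there ([1]). By compactness, $\lambda\{|d|\le2\epsilon\}\le C\epsilon^{1/k}$ for some $k\ge1$. In particular, $[\chi]$ exists.

Take a cutoff $\eta$ with $\eta=0$ on $\{|d|\le\epsilon\}$, $\eta=1$ on $\{|d|\ge2\epsilon\}$ and $|\nabla\eta|\le C/\epsilon$. For a test function $\psi$ we have $(\partial_i\psi)\circ X=Y_i(\psi\circ X)$, where $Y_i=(DX)^{-1}e_i$. On the support of $\eta$, $|Y_i|\le C/\epsilon$ and $|\operatorname{div}Y_i|\le C/\epsilon^2$. Integrating by parts on $M$, we obtain
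$$\|[\eta\chi]\|_{BV}\le C\epsilon^{-2},\qquad\text{while}\qquad \|[(1-\eta)\chi]\|_1\le C\epsilon^{1/k}.$$

As in the commutator lemma of DiPerna and Lions [5], for a density $a$ supported in $D$,
$$\operatorname{div}(Fa_h-(Fa)_h)=a_h\operatorname{div}F+\int(F(x)-F(y))\cdot\nabla K_h(x-y)\,a(y)\,dy .$$
This has $L^1$ norm at most $C\|a\|_1$. If $a\in BV$, it also equals
$$\int K_h(x-y)\Big((F(x)-F(y))\cdot Da(dy)+(\operatorname{div}F(x)-\operatorname{div}F(y))\,a(y)\,dy\Big),$$
which has norm at most $Ch\|a\|_{BV}$. The same two bounds hold for $a_h-a$. So the left side of (2.5) is at most $C(\epsilon^{1/k}+h\epsilon^{-2})$. Taking $\epsilon=h^{k/(2k+1)}$ gives $\alpha=1/(2k+1)$. ∎

With $\rho=[c]$ and $\mu=[c\Pi]$, the least-squares minimizers are
$$p_{2,0}=\mu/\rho,\qquad p_{2,h}=\mu_h/\rho_h .$$
By (2.2), $\rho>0$ almost everywhere on $D$. For $h>0$ we have $D_h=\{\rho_h>0\}$, and $p_{2,h}$ is smooth there and bounded by $\max|\Pi|$.

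## 3. Asymptotic analysis of the learned closed-loop system

**Theorem 3.1.** *Fix $T>0$, $1\le\nu<\infty$ and $\beta=0$, and let $w$ be real analytic on $[0,T]$. The following are equivalent.*

*(a) For every admissible problem, $p_{\nu,0}$ stabilizes almost every state in $D$.*

*(b) For every admissible problem, the measure of the set of states in $D$ not stabilized by $p_{\nu,h}$ tends to $0$ as $h\to0^+$.*

*(c) $\nu=2$ and $w$ is strictly decreasing.*

*If (c) fails, there are a smooth, fully actuated, admissible problem in $\mathbb R^2$ and a nonempty open set $O\subset D$ with the following property. For all small $h\ge0$, no closed-loop trajectory from $O$ reaches $B$.*

The last assertion is proved in Appendix B, and it shows that each of (a) and (b) implies (c). The converse follows from the next result, proved in Appendix A.

**Theorem 3.2.** *Consider an admissible problem with $\nu=2$, $\beta\ge0$ and $w'\le0$. Put $d\mathbb P=-w'(t)\,d\lambda$, a measure of mass at most $1$.*

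*(i) For $\phi=p_{2,0}$, the state $X$ is stabilized $\mathbb P$-almost everywhere, and*
$$\int_Me^{\beta(J^\phi(X)-S)}\,d\mathbb P\le1. \tag{3.1}$$

*(ii) There are $C,h_0>0$, depending on the problem, $w$ and $\beta$, such that the following holds for $0<h<h_0$. Let $\phi=p_{2,h}$ and $\varepsilon=h^\alpha$. Then, for all $s\ge0$,*
$$\mathbb P\{J^\phi(X)=\infty\}\le C\varepsilon,\qquad \int_Me^{\beta(\min\{J^\phi(X),s\}-S)}\,d\mathbb P\le1+Ce^{\beta s}\varepsilon. \tag{3.2}$$

*(iii) The bounds (3.2) also hold for any $\phi\in C^2(\mathbb R^n;\mathbb R^n)$ with excess loss $\mathcal E=\mathcal L_{2,h}(\phi)-\min\mathcal L_{2,h}\le1$, on taking*
$$\varepsilon=h^\alpha+h^{-1}\Gamma^{1/2}\mathcal E^{1/4},\qquad\Gamma=1+\|\phi\|_{C^2(D_h)}.$$

*Proof that (c) implies (a) and (b).* The analytic function $w'$ has finitely many zeros, so $\lambda$ is absolutely continuous with respect to $\mathbb P$. Apply (2.2) to the set $\{J^\phi(X)=\infty\}$, and use (i) and (ii). ∎

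The constant in (3.1) is attained when the manifold is a graph and $w(T)=0$, since then $J^\phi(X)=S$.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $M_*=\{S=V(X)\}$ be the set of optimal samples. For $s>0$,*
$$\mathbb P\big(M_*\cap\{J^\phi(X)\ge V(X)+s\}\big)\le e^{-\beta s}+C\varepsilon,$$
*where $\varepsilon=0$ in case (i).*

*Proof.* Apply Markov's inequality to (3.1), or to (3.2) with truncation level $s+\max S$. ∎

The leading term does not depend on the number of non-optimal sheets or on their densities.

**Remark 3.1.** For fixed $h$, the NN term in (iii) can be made arbitrarily small. The derivatives of $K$ up to order two are $O(K^{7/8})$. By Hölder's inequality, those of $\rho_h$ and $\mu_h$ are $O(\rho_h^{7/8})$. Hence $\phi=\mu_h/(\rho_h+\delta)$ has $\Gamma=O(\delta^{-1/4})$ and $\mathcal E=O(\delta)$. Finally, NNs with a smooth bounded nonconstant activation, such as the sine used in [2], are dense in $C^2$ on compact sets ([8]).

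## 4. The learned feedback near a cusp

Suppose that $X$ has a Whitney cusp at an interior point $z_0$ of $M$. This means that in local coordinates $(a,\zeta)\in\mathbb R^{n-1}\times\mathbb R$ at $z_0$ and $(a,b)$ at $x_0=X(z_0)$,
$$X(a,\zeta)=(a,\zeta^3-a_1\zeta).$$
Over the wedge $\mathcal W=\{27b^2<4a_1^3\}$ there are three local sheets $\zeta_1<\zeta_2<\zeta_3$. Denote their costates by $\Pi_i$ and their costs by $S_i$.

**Theorem 4.1.** *Consider an admissible problem with such a cusp, and assume that all other preimages of $x_0$ are regular points of $X$. For any $w$ and $\beta$, there is a neighborhood $U$ of $x_0$ such that, almost everywhere in $\mathcal W\cap U$,*
$$p_{1,0}=\Pi_2,\qquad |p_{2,0}-\Pi_2|\le C\,|\Pi_1-\Pi_2|\,|\Pi_3-\Pi_2| .$$
*If, near $x_0$, the function $V$ is continuous and equals the least cost on the local sheets, then $S_2>\max\{S_1,S_3\}$ in $\mathcal W\cap U$.*

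*Proof.* Put $\Psi(\zeta)=\zeta^3-a_1\zeta-b$. The $i$-th sheet contributes $\rho_i=\tilde c(a,\zeta_i)/|\Psi'(\zeta_i)|$ to $\rho$, where $\tilde c$ is smooth and positive. All three contributions tend to infinity as $x\to x_0$. The remaining sheets contribute a bounded amount $\rho'$.

For smooth $F$, the sum $\sum_iF(\zeta_i)/\Psi'(\zeta_i)$ is a second divided difference, so it is bounded by $\frac12\sup|F''|$. The signs of $\Psi'(\zeta_i)$ are $+,-,+$. Taking $F=\tilde c$ and $F=\tilde c\,(\Pi-\Pi_2)$, we get
$$\rho_1-\rho_2+\rho_3=O(1),\qquad \rho_1(\Pi_1-\Pi_2)+\rho_3(\Pi_3-\Pi_2)=O(1). \tag{4.1}$$
The first relation is the one known in lensing [17].

Since $(X,\Pi)$ is an immersion, $\partial_\zeta\Pi(z_0)\ne0$. Thus $|\Pi_i-\Pi_2|$ is comparable to $|\zeta_i-\zeta_2|$. The second relation in (4.1) gives
$$|p_{2,0}-\Pi_2|\le C/\rho_2\le C(\zeta_2-\zeta_1)(\zeta_3-\zeta_2),$$
which proves the claim for $\nu=2$.

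The unit vectors $n_i$ along $\Pi_i-\Pi_2$, $i=1,3$, satisfy $|n_1+n_3|\le1$ near $x_0$. By the first relation in (4.1), for $U$ small,
$$|\rho_1n_1+\rho_3n_3|+\rho'\le\max\{\rho_1,\rho_3\}+\rho'<\rho_2 .$$
So the convex pointwise loss for $\nu=1$ has positive derivative at $\Pi_2$ in every direction. Hence $\Pi_2$ is its unique minimizer.

The ordering of the costs follows by a classical argument. Let $\varpi$ be the $b$-component of the covector $\Pi$. By the Lagrangian property, $\partial_\zeta\Pi(z_0)$ annihilates $\operatorname{im}DX(z_0)=\{db=0\}$, so $\varpi_\zeta(z_0)\neq0$. From (2.1), $\partial_\zeta S=\varpi\Psi'$. Integration by parts gives
$$S_2-S_1=-\int_{\zeta_1}^{\zeta_2}\Psi\varpi_\zeta\,d\zeta,\qquad S_2-S_3=\int_{\zeta_2}^{\zeta_3}\Psi\varpi_\zeta\,d\zeta .$$
Both differences have the sign of $-\varpi_\zeta$. If this sign were negative, then $V=S_2<S_3$ on the edge $\zeta_1=\zeta_2$ of the wedge. Just outside that edge only the third sheet remains, so $V$ would be discontinuous. ∎

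By (2.1), $\Pi_2=\nabla S_2$ and $H(x,\Pi_2)=0$. Thus $p_{1,0}$ is the gradient of a classical solution of the HJB equation in the wedge.

## 5. Algorithm

Theorem 3.2 applies to the following variant of the procedure in [2].

*Step 1. Trajectories.* Draw $\xi$ uniformly on $\Sigma$ and integrate the Hamiltonian system backward, together with $\partial_tS=\ell$.

*Step 2. Sampling.* Draw $t$ with density proportional to $w(t)=1-t/T$, and keep every sample. Then $\mathbb P$ is the uniform probability on $M$.

*Step 3. Training.* Minimize the squared error with weights $e^{-\beta S}$ and input noise of size $h$.

*Step 4. Feedback.* Use $u=-W^{-1}g^T\phi$ until the state enters $B$, and the local optimal feedback afterward.

No step locates a caustic or tests a trajectory for optimality.

## 6. Application to the Reaction Wheel Pendulum

The rescaled model in [2] is
$$\dot x_1=kx_2,\quad\dot x_2=k\sin x_1-\sigma u,\quad\dot x_3=\sigma u,\qquad L=\tfrac12(|x|^2+0.01u^2),$$
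with $k,\sigma>0$. It is analytic and has a controllable linearization. Its Hamiltonian vector field has linear growth, so the problem is admissible for every $T$.

Put $\theta=x_1$ and $z=x_2+x_3$. Then $\dot z=k\sin\theta$, and $\ddot\theta$ can be chosen freely. By holding $\theta$ at $\pm\pi/2$ for suitable times, we can steer any state to $0$. Optimal controls exist by weak compactness in $L^2$. Their trajectories lie in $H^1(0,\infty)$ and so tend to $0$. The maximum principle, with the smooth terminal cost $V$ near $0$, lifts them to the global stable manifold $\Lambda$. Hence the sets $X(M_*)$ exhaust the exterior of $\Sigma$ as $T\to\infty$.

**Proposition 6.1.** *The projection of $\Lambda$ onto $\mathbb R^3$ is not injective.*

*Proof.* 1. Adding the time derivative of $z^3/(6k)+z\theta/k$ to $L$ gives
$$\tilde L=\tfrac12z^2(1+\sin\theta)+(\tfrac12\theta^2+\theta\sin\theta)+x_2^2+0.005u^2 .$$
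Each of the four terms is nonnegative. The optimal trajectories are unchanged, and the new value function $\tilde V$ is nonincreasing along them.

Let $N$ be a large integer. On a time interval $[t_0,t_0+1/N]$ where $z\ge N^2/2$, put
$$\vartheta(s)=\theta(t_0+s/N),\qquad e=\int_0^1\big(1+\sin\vartheta+(\vartheta'')^2\big)\,ds .$$
Since $\ddot\theta^2\le C(1+u^2)$,
$$N^3e\le C\Big(1+\int_{t_0}^{t_0+1/N}\tilde L\,dt\Big). \tag{6.1}$$

The function $\vartheta$ is within $O(\sqrt e)$ in $C^1$ of an affine function $a+bs$, and
$$\int_0^1\sin(a+bs)\,ds=\sin(a+b/2)\,\frac{\sin(b/2)}{b/2}.$$
So, as $e\to0$, the function $\vartheta$ becomes $C^1$-close to a constant in $Z=-\pi/2+2\pi\mathbb Z$. In particular, (6.1) gives
$$\tilde V\ge c_0N^3\quad\text{if }\theta=\pi/2\text{ and }|z-N^2|\le k, \tag{6.2}$$
with $c_0>0$ independent of $N$.

2\. Suppose that $|z-N^2|\le k$, and that $\theta_*\in Z$ and $d=|\theta-\theta_*|+|\dot\theta|/N$ are bounded independently of $N$. Bring $\theta$ to rest at $\theta_*$ along a cubic in time $1/N$. Hold it there until $z=0$, and then steer to $0$. This gives
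$$\tilde V\le C(d^2N^3+N^2). \tag{6.3}$$

3\. Suppose the projection is injective. By invariance of domain, the optimal trajectory then depends continuously on the initial state. Consider the initial states $(\theta_0,0,N^2)$ with $-\pi/2\le\theta_0\le3\pi/2$. By (6.3), they all have $\tilde V\le CN^3$, and the two endpoints have $\tilde V\le CN^2$.

By (6.2), the trajectories from the endpoints do not meet $\theta=\pi/2$ during $[0,1]$. So some intermediate trajectory has $\theta(1)=\pi/2$. Along it, $\tilde V\ge c_0N^3$ throughout $[0,1]$.

Divide $[0,1]$ into $N$ equal intervals. By (6.1), the corresponding numbers $e_j$ have bounded sum. On all but boundedly many intervals, $|\vartheta-\theta_*|+|\vartheta'|\le1$ for some $\theta_*\in Z$, and adjacent intervals of this kind share $\theta_*$. On each other interval, $\vartheta'$ changes by at most $\sqrt{e_j}$. Hence $\theta$ is bounded on $[0,1]$, uniformly in $N$.

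Some $e_j$ is $O(1/N)$. On that interval $d=o(1)$, so (6.3) gives $\tilde V=o(N^3)$. This is a contradiction. ∎

The proof uses large wheel speeds and says nothing about the bounded box used in [2].

**Corollary 6.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded domain and $\epsilon>0$. For suitable $T$, $\beta$ and $h>0$, with $w=1-t/T$, the smooth feedback $\phi=p_{2,h}$ stabilizes the pendulum with $J^\phi<V+\epsilon$ on $\Omega\setminus B$, outside a set of measure at most $\epsilon$.*

*Proof.* Choose $T$ so that $X(M_*)$ misses a subset of $\Omega\setminus B$ of measure at most $\epsilon/2$. By (2.2) and Corollary 3.1, the remaining exceptional states have measure at most $C_0T(e^{-\beta\epsilon}+Ch^\alpha)$. Take $\beta$ large and then $h$ small. ∎

## 7. Conclusion

When the stable manifold has several sheets, stability depends on the exponent of the loss and on the sampling law. In the class considered here, the only choice that works for every problem is least squares with a density strictly increasing toward the equilibrium. Cost weights then give an exponential bound on the excess cost.

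The results concern the loss (2.3) with infinitely many samples. They do not cover the maximum-error term, the adaptive resampling or the truncation to a box used in [2]. The constants in (3.2) may depend on the dimension.

## Appendix A. Proof of Theorem 3.2

In Steps 1–4, $\phi$ is as in (ii) or (iii), and $h\le1$ is so small that the $h$-neighborhood of $\Sigma$ lies in $B$. Write $v=f-R\phi$ and $\ell_\phi=\ell(\cdot,\phi)$. Let $\Phi_t$ be the local flow of $v$ on $D_h$.

**1. A divergence inequality.** Put
$$j=\rho f-R\mu,\qquad a=[-w'e^{-\beta S}]\ge0,\qquad b(x)=\int_\Sigma e^{-\beta V(\xi)}K_h(x-\xi)\,d\xi .$$
By (2.1), $\operatorname{div}j_h(x)=\int_Mc\,\partial_t\big(K_h(x-X)\big)\,d\lambda$ and $-\partial_tc=-w'e^{-\beta S}+\beta c\,\ell(X,\Pi)$. Integrate by parts in $t$ and drop the nonnegative term at $t=T$. This gives
$$\operatorname{div}j_h\ge a_h+\beta[c\,\ell(X,\Pi)]_h-b .$$
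Since $\ell$ is convex in $p$ and locally Lipschitz in $x$, Jensen's inequality gives
$$[c\,\ell(X,\Pi)]_h\ge\rho_h\,\ell(\cdot,p_{2,h})-Ch\rho_h .$$
By Proposition 2.1, applied to $f$ and to the columns of $R$,
$$\|a_h-a\|_1+\|\operatorname{div}(\rho_hf-R\mu_h-j_h)\|_1\le Ch^\alpha .$$

Let $e=\rho_h\phi-\mu_h$, so that $\rho_hv=\rho_hf-R\mu_h-Re$. In case (ii), $e=0$. In case (iii), $\mathcal E=\int\rho_h|\phi-p_{2,h}|^2$. Therefore
$$\|e\|_1+\int\rho_h|\ell_\phi-\ell(\cdot,p_{2,h})|\le C\mathcal E^{1/2},\qquad\|D^2e\|_1\le C\Gamma h^{-2}.$$
Landau's inequality $\|De\|_1^2\le C\|e\|_1\|D^2e\|_1$ then gives $\|\operatorname{div}(Re)\|_1\le C\varepsilon$. In both cases we obtain, on $D_h$,
$$\operatorname{div}(\rho_hv)\ge a+\beta\ell_\phi\rho_h-b-E,\qquad\|E\|_1\le C\varepsilon. \tag{A.1}$$

**2. Discontinuous test functions.** Let $\psi$ and $k$ be bounded Borel functions on $D_h$. Suppose that
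$$\psi(x)-\psi(\Phi_tx)\le tk(x)+o(t)\quad\text{as }t\to0^+,$$
uniformly on compact sets. We claim that
$$\int\psi\operatorname{div}(\rho_hv)\le\int k\rho_h. \tag{A.2}$$

For $0\le\zeta\in C_c^1(D_h)$, a change of variables gives $\int\zeta\,\psi\circ\Phi_t=\int\psi\,(\zeta\circ\Phi_{-t})\det D\Phi_{-t}$. Differentiating at $t=0$, we find $\int\psi\operatorname{div}(\zeta v)\le\int k\zeta$.

Take $\zeta=\rho_h\chi(\rho_h/\delta)$, where $\chi\ge0$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then
$$\operatorname{div}(\zeta v)=\chi(\rho_h/\delta)\operatorname{div}(\rho_hv)+(\rho_h/\delta)\chi'(\rho_h/\delta)\,v\cdot\nabla\rho_h .$$
This is bounded uniformly in $\delta$ and tends pointwise to $\operatorname{div}(\rho_hv)$ as $\delta\to0$. Dominated convergence proves (A.2).

**3. Stabilization.** Let $\tau(x)\in[0,\infty]$ be the hitting time of $B$. Since $\tau(x)\le t+\tau(\Phi_tx)$, we may take $\psi=\min\{\tau,s\}$ and $k=1$. This $\psi$ vanishes on the support of $b$. Thus (A.1) and (A.2) give
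$$\int_M\min\{\tau(X),s\}\,e^{-\beta S}\,d\mathbb P\le T+Cs\varepsilon. \tag{A.3}$$
Divide by $s$ and let $s\to\infty$. As $S$ is bounded, the first bound in (3.2) follows.

**4. The cost.** We have
$$J^\phi(x)\le\int_0^t\ell_\phi(\Phi_{t'}x)\,dt'+J^\phi(\Phi_tx).$$
For $t\le\tau(x)$ this is an equality. For $t>\tau(x)$ it follows from the dynamic programming inequality for $V$ and from $V\le J^\phi$.

Consequently $\psi=e^{\beta\min\{J^\phi,s\}}$ satisfies $\psi(\Phi_tx)\ge e^{-\beta\int_0^t\ell_\phi}\psi(x)$, and Step 2 applies with $k=\beta\ell_\phi\psi$. The terms containing $\ell_\phi$ in (A.1) and (A.2) cancel, which leaves
$$\int\psi a\le\int\psi b+Ce^{\beta s}\varepsilon .$$
For $\xi\in\Sigma$ and $|x-\xi|<h$ we have $J^\phi(x)=V(x)\le V(\xi)+Ch$. So $\int\psi b\le e^{C\beta h}$. This proves the second bound in (3.2), and hence (ii) and (iii).

**5. The case $h=0$.** Take $h_i\to0$, and let $J_i$ and $\tau_i$ correspond to $p_{2,h_i}$. The running costs are uniformly bounded, and bounded away from zero outside $B$. Hence
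$$C^{-1}\tau_i\le J_i\le C(1+\tau_i).$$
Apply Fatou's lemma to (A.3) and (3.2), and then let $s\to\infty$. It follows that $\underline J=\liminf J_i$ is finite at $X$ for $\mathbb P$-almost every sample, and that $\underline J$ satisfies (3.1).

It remains to show that $J^{p_{2,0}}\le\underline J$ on $D$. Let $\underline J(x_0)<\infty$. Along a subsequence realizing the lower limit, the hitting times converge, the trajectories converge uniformly, and the costates converge weakly in $L^2$. The limiting curve lies in $D$ and ends in $B$.

Each value $p_{2,h}(x)$ is an average of $p_{2,0}$ over the points of $D$ within distance $h$ of $x$, with respect to an absolutely continuous measure. By Mazur's lemma, the limit therefore satisfies (2.4). Its cost is at most $\underline J(x_0)$, by convexity of $\ell$. Stopping it at its first visit to $B$ does not increase the cost.

The same compactness argument shows that $J^{p_{2,0}}$ is lower semicontinuous, hence measurable. This proves (i). ∎

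## Appendix B. Proof of the last assertion of Theorem 3.1

We describe two sheets near one point, realize them as the only sheets of an admissible problem over that point, and compute the learned feedback.

**1. A local model.** Fix $t_*\in(0,T)$ and real numbers $\kappa,b$. Near $x_*=(0,10)$, with $y=x-x_*$, take
$$f=(0,\;y_1+\kappa y_2),\qquad R=I,\qquad q=\tfrac12. \tag{B.1}$$
The functions $\mp y_1$ both solve the HJB equation. Their costates are $\mp e_1$, and their velocities are $v_\pm=(\pm1,\;y_1+\kappa y_2)$.

Put $t_\pm=t_*\mp y_1$. Let $\theta_\pm$ be a first integral of $v_\pm$ with
$$\theta_\pm(0)=\theta^0_\pm,\qquad|\partial_2\theta_\pm(0,y_2)|=e^{\mp by_2},$$
where $\theta_+^0=0$ and $\theta_-^0=\pi$. The sign of $\partial_2\theta_\pm$ is chosen in Step 2. The pair $(\theta_\pm,t_\pm)$ is a local chart in which $\partial_t=-v_\pm$.

**2. Connecting the model to the equilibrium.** Take $0<4\delta<\min\{t_*,1\}$. Near the disc $\{|x|\le e^{2\delta}\}$, set $f=0$, $R=I$ and $q=|x|^2/2$. Then $V=|x|^2/2$ on this disc. Let $\Sigma$ be the unit circle and $B=\{|x|\le e^\delta\}$.

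Choose smooth embedded arcs $\gamma_\pm:[0,t_*]\to\mathbb R^2$ ending at $x_*$, with these properties:

- $\gamma_\pm(t)=\pm e^te_1$ for $t\le3\delta$, and $|\gamma_\pm(t)|>e^{3\delta}$ afterward;
- $\gamma_\pm([0,t_*))\subset\{\pm x_1>0\}$;
- $\dot\gamma_\pm=-v_\pm$ near $t_*$.

Extend each arc to an embedding $X_\pm(\theta,t)$ of a thin strip around $\{\theta^0_\pm\}\times[0,t_*]$. We require that it equal $e^t(\cos\theta,\sin\theta)$ for $t\le3\delta$, and the inverse of the chart in Step 1 near $t_*$.

To construct it, choose the sign of $\partial_2\theta_\pm$ so that these two maps have the same orientation. Their $\theta$-derivatives then extend to a transversal field $N_\pm$ along $\gamma_\pm$. Glue the two maps to $\gamma_\pm(t)+(\theta-\theta_\pm^0)N_\pm(t)$ by a partition of unity in $t$.

Choose a smooth $s(t)$ with $s'>0$, equal to $e^{2t}/2$ for $t\le3\delta$, and with $s'=1$ near $t_*$. On each strip regard $s$ as a function of $x$, and put $v=-\partial_tX_\pm$. Define
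$$R=\varrho I,\qquad f=v+\varrho\nabla s,\qquad q=s'-\tfrac12\varrho|\nabla s|^2 .$$
Here $\varrho(t)\in(0,1]$ equals $1$ for $t\le3\delta$ and near $t_*$, and is small enough elsewhere that $q>0$.

Since $\nabla s\cdot v=-s'$, we have $H(x,\nabla s)=0$ and $f-R\nabla s=v$. So the curves $X_\pm(\theta,\cdot)$ are projections of backward characteristics.

The coefficients agree with those on the disc, and with (B.1) near $x_*$. Thin strips have no other overlaps. Extend $f,\varrho,q$ smoothly to $\mathbb R^2$, leaving them unchanged near the disc and the arcs. We can do so with $\varrho>0$, with $q>0$ off the origin, and with all three constant near infinity. Take $W=I$ and $g=\sqrt\varrho\,I$.

On $\{H=0\}$ the squared speed is $|f|^2+2\varrho q$. Thus velocities and costates are bounded, and the characteristics exist for all time.

**3. Removing the other sheets.** Put $Y=B\cup\gamma_+\cup\gamma_-$. Near $x_*$, the integral curve of $v_\pm$ through $x_*$ is $y_2=\pm y_1^2/2+O(y_1^3)$. So each arc, continued beyond $t_*$, leaves $Y$ at once.

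Choose a small $\eta>0$ and small closed intervals $I_\pm$ around $\theta^0_\pm$ such that the compact set
$$Y'=\{e^{2\delta}(\cos\theta,\sin\theta):\theta\notin\operatorname{int}(I_+\cup I_-)\}\ \cup\ \bigcup_\pm X_\pm(I_\pm\times\{t_*+\eta\})$$
is disjoint from $Y$. Every backward characteristic from $\Sigma$ reaches $Y'$. Before doing so, only $\gamma_+$ and $\gamma_-$ pass through $x_*$.

Now multiply $f$, $R$ and $q$ by a smooth function with values in $[\epsilon,1]$. Take it equal to $1$ within distance $\epsilon$ of $Y$, and equal to $\epsilon$ beyond distance $2\epsilon$. This multiplies $H$ by the same function, so it changes only the time parametrization on $\{H=0\}$.

During $[0,T]$, the new characteristics stay within distance $(2+CT)\epsilon$ of $Y$. For small $\epsilon$ they do not reach $Y'$. The resulting problem is admissible, and $X^{-1}(x_*)=\{(\theta^0_\pm,t_*)\}$. By compactness of $M$, the two model sheets are the only ones over a neighborhood of $x_*$.

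**4. The learned feedback.** The densities of the two sheets are
$$\rho_\pm=\frac1{2\pi}\,w(t_*\mp y_1)\,n_\pm,\qquad n_\pm=|\partial_2\theta_\pm| .$$
Differentiating $v_\pm\cdot\nabla\theta_\pm=0$ in $y_2$ gives $v_\pm\cdot\nabla n_\pm=-\kappa n_\pm$. Put $\omega=w'(t_*)/w(t_*)$. Then
$$G:=\tfrac12\log(\rho_+/\rho_-)=-(\kappa+\omega)y_1-by_2+O(|y|^2).$$

For $h>0$, define $G_h$ in the same way from $K_h*\rho_\pm$, and let $G_0=G$. Then $G_h\to G$ uniformly near $x_*$. The pointwise loss is proportional to
$$e^{G_h}|\phi+e_1|^\nu+e^{-G_h}|\phi-e_1|^\nu .$$
Its minimizers lie on the segment $[-e_1,e_1]$. For $\nu>1$ the closed-loop system is
$$\dot y_1=\tanh\frac{G_h(y)}{\nu-1},\qquad\dot y_2=y_1+\kappa y_2. \tag{B.2}$$
For $\nu=1$, the first equation becomes $\dot y_1=\operatorname{sgn}G_h$ wherever $G_h\ne0$.

**5. The traps.** Set $b=1+\kappa(\kappa+\omega)$. Since $w$ is analytic, the failure of (c) leaves three cases.

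*Case 1: $\nu\notin\{1,2\}$, or $\nu=2$ and $w'(t_*)>0$ for some $t_*\in(0,T)$.* For $h=0$, the linearization of (B.2) at $y=0$ has
$$\text{determinant}=\frac1{\nu-1},\qquad\text{trace}=\frac{(\nu-2)\kappa-\omega}{\nu-1}.$$
Choose $\kappa$ so that the trace is negative. Then $x_*$ is a sink, and the field points strictly inward on a small Lyapunov ellipse. This persists for small $h$. Let $O$ be the interior of the ellipse.

*Case 2: $\nu=1$.* Take $\kappa=1-\omega$. Then $(G,y_2)$ are local coordinates, and
$$\dot y_2=-G-y_2+O(|y|^2),\qquad \dot G=-\operatorname{sgn}G_h+O(|y|)\quad\text{where }G_h\ne0 .$$
Let $O=\{|G|<\epsilon',\ |y_2|<2\epsilon'\}$, with $\epsilon'$ small. For small $h$, the functions $G_h$ and $G$ have the same sign near the faces $|G|=\epsilon'$. So every Filippov velocity points strictly inward on each of the four faces.

*Case 3: $\nu=2$ and $w$ is constant.* Take $\kappa=0$, so that $b=1$ and $n_\pm=e^{\mp y_2+y_1^2/2}$. Since $K$ is even in its second variable, $G_h=-y_2$ for all small $h\ge0$. System (B.2) becomes
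$$\dot y_1=-\tanh y_2,\qquad\dot y_2=y_1 .$$
It conserves $y_1^2/2+\log\cosh y_2$. Let $O$ be a small open sublevel set of this function.

In each case $O\subset D\setminus B$ is nonempty, open and forward invariant for all small $h\ge0$. ∎
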